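# Sequential change-point detection under arbitrary stationary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential change-point detection for observations in a Polish space, assuming only that the sequence is stationary before the change. Given $N_0$ historical observations and a monitoring period of length $\gamma$, we construct a rule whose false alarm probability is at most $\alpha$ for every stationary process. The rule satisfies a finite-sample oracle inequality against any countable dictionary of scan statistics, which may include nearest neighbor scans.

The history that is needed has two sharp thresholds. Every change between ergodic processes can be detected with delay $o(\gamma)$ if and only if $N_0/\gamma\to\infty$. Oracle-tuned scans with vanishing false alarm probability can be matched for all ergodic processes if and only if $N_0/(\gamma\log\log\gamma)\to\infty$; this is necessary already for runs in binary data.

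With that much history, one rule matches the best rule that knows both laws in three regimes. The delay is $\log\gamma/I$ for Markov processes with continuous kernels and finite-state hidden Markov models, under a standard likelihood ratio condition. It is an exact multiple of $(\log\gamma)^{1/(1-2d)}$ for a mean shift in Gaussian FARIMA$(0,d,0)$ noise. It has order $\gamma^{1/\nu}$ for an on–off process with tail index $\nu>1$. All delays are in probability.

## 1 Introduction

A sequential change-point method needs a threshold that makes false alarms rare. Setting it requires knowing how much an unchanged sequence can fluctuate, and this depends on the serial dependence. For complex data the form of the dependence is seldom known, as the following examples suggest.

- **Communication networks.** Today's graph resembles yesterday's, and hidden regimes persist for weeks.
- **Environmental sensors.** Measurements often have long memory and drift away from their mean for long periods.
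- **Traffic data.** Busy periods can have heavy-tailed lengths.

In each case the unchanged process produces stretches that imitate a change. Their length determines the best possible delay, and even its order of magnitude differs among the examples.

We formulate the problem as follows. The observations $Y_1,Y_2,\dots$ take values in a Polish space $\mathcal X$. The first $N_0$ are historical, and the next $\gamma\ge3$ are monitored. A *rule* is a possibly randomized time $T\in\{1,\dots,\gamma,\infty\}$ such that $\{T=j\}$ depends on the data only through $Y_1,\dots,Y_{N_0+j}$. Under $\mathsf P_\infty$, the sequence has a stationary law $P$. Fix $\alpha\in(0,1)$. A rule is *valid* if
$$\mathsf P_\infty(T\le\gamma)\le\alpha\quad\text{for every stationary }P.$$

Under $\mathsf P_\tau$, the segment $(Y_n)_{n<\tau}$ follows $P$ and the segment $(Y_n)_{n\ge\tau}$ follows a stationary law $Q$. The two segments may depend on each other. With $\tau^*=\tau-N_0$, the delay is $D=(T-\tau^*+1)^+$, and we write
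$$\bar{\mathsf P}(D>t)=\max_{1\le\tau^*\le\gamma/2}\mathsf P_\tau(D>t).$$
Limits are taken as $\gamma\to\infty$, with $N_0=N_0(\gamma)$.

Chen (2019) developed sequential detection based on nearest neighbors (NN) for independent observations, and named dependence as the next step. Chu and Chen (2022) extended the statistics. Optimal delays for known laws go back to Lorden (1971) and, for dependent data, to Lai (1998). Chronopoulou and Fellouris (2011) treated known fractional processes. For unknown laws, Bhattacharyya and Ramdas (2026) and Saha and Ramdas (2026) obtained optimality results for independent data, and the latter also constructed detectors for two-state Markov chains. Boniece, Horváth and Trapani (2026) monitor metric-space data under weak dependence, with asymptotic false alarm control.

Much less is known without a mixing assumption. Ryabko (2010) showed that one cannot consistently decide whether two ergodic samples have the same law. Wyner and Ziv (1996) studied the training length needed to classify finite-alphabet stationary sources. Adaptive conformal inference (Gibbs and Candès, 2021) controls long-run error frequencies on arbitrary sequences, and Bastani et al. (2022) and Srinivas (2025) add calibration and efficiency guarantees in that setting.

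In this paper, we determine how much history is needed when stationarity is the only assumption. We find one sharp threshold for detecting every ergodic change, and a second, larger by a factor $\log\log\gamma$, for adapting to the unknown dependence. Above the second threshold a single valid rule attains logarithmic, polylogarithmic and polynomial optimal delays.

Several of our tools are borrowed. The weight update in Section 3 is a version of the multiplicative scheme for "apple tasting" of Helmbold, Littlestone and Long (2000), and averaging over starting times is the usual online-to-batch conversion. The lower bounds combine Baire's theorem with a binary search in the spirit of Littlestone (1988).

Section 2 reviews the NN scan. Section 3 gives the rule and its finite-sample guarantees. Section 4 establishes the two thresholds, and Section 5 compares the rule with procedures that know both laws. Sections 6 and 7 discuss the results. Proofs are in the Appendix.

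## 2 A brief review of the $k$-NN scan

At time $n$, form the $k$-NN graph on the last $L$ observations. For each split $t$ of this window, count the edges joining the two sides. Standardize the count by its permutation mean and variance, and change its sign. Let $\mathrm{Zmax}(n)$ be the maximum over a range of splits. The rule recommended by Chen (2019) stops when $\mathrm{Zmax}(n)>b$, with $b$ obtained from an approximation to the average run length.

This calibration can fail under dependence. If the nearest neighbor of each observation is adjacent to it in time, at most two edges of the 1-NN graph cross any split. Then $\mathrm{Zmax}$ has order $\sqrt L$, although nothing has changed.

Calibrating by historical maxima can fail as well. Let $M_1,\dots,M_q$ be the maxima of a statistic over $q$ past periods, and use the largest as the threshold. If $M_i=(i+U)\bmod R$ with $U$ uniform on $\{0,\dots,R-1\}$, the sequence is stationary and ergodic. Yet $M_{q+1}$ exceeds the threshold with probability $1-q/R$ for $R>q$.

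## 3 Sequential detection under stationarity

### 3.1 Choice of the threshold

Fix an integer $q\ge1$ and a probability measure $\mu$ on $\mathbb R$, which serves as a prior on thresholds. Put $\eta=\alpha/8$ and $\beta=8/(\alpha q)$.

Given real numbers $M_1,M_2,\dots$, define measures $w_t$ on $\mathbb R$ and thresholds $\theta_t\in(-\infty,\infty]$ by $w_1=\mu$ and
$$W_t=1+w_t(\mathbb R),\qquad \theta_t=\sup\{x\in\mathbb R:\ w_t((-\infty,x))\le\beta W_t\},$$
$$w_{t+1}(dx)=(1+\eta)^{\mathbf I(x<\theta_t)}\,2^{-\mathbf I(x<M_t)}\,w_t(dx).\tag{3.1}$$
A level gains weight when the threshold is set above it, and loses weight when the data exceed it. Accumulated weight pulls later thresholds down.

Write $\theta_t=g_t(M_1,\dots,M_{t-1})$. Let $\hat\theta$ be the $\lceil q/2\rceil$-th smallest of
$$g_t(M_{q-t+2},\dots,M_q),\qquad t=1,\dots,q.$$
Thus we start the recursion at every possible time and take the median. Only $M_2,\dots,M_q$ are used.

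**Theorem 3.1.** *For every stationary real sequence $(M_i)$, we have $\mathsf P(M_{q+1}>\hat\theta)\le\alpha$. Moreover, for all $x\le y$,*
$$\mathsf P(\hat\theta>y)\le\frac{18}{\alpha}\left\{\mathsf P(M_1>x)+\frac1q\log\frac{2e}{\mu([x,y])}\right\}.\tag{3.2}$$

For monitoring, suppose $N_0\ge\gamma$ and take $q=\lfloor N_0/\gamma\rfloor$. Given a statistic of the last $\gamma$ observations, let $M_i$ be its maximum over the times
$$N_0+(i-q-1)\gamma<n\le N_0+(i-q)\gamma.\tag{3.3}$$
Then $M_2,\dots,M_q$ are computed from the history, and $M_{q+1}$ is the maximum over the monitoring period.

In particular, if $L\le\gamma$, the $k$-NN rule with $b=\hat\theta$ is valid. By (3.2), a long history makes $\hat\theta$ unlikely to be much larger than any threshold whose true false alarm probability is well below $\alpha$.

### 3.2 The stopping rule

We apply Theorem 3.1 to window lengths. A *scan* is a sequence of measurable sets $A_l\subset\mathcal X^l$, $l\ge1$. Let
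$$S(n)=\max\{l\le\gamma:\ (Y_{n-l+1},\dots,Y_n)\in A_l\},$$
with $S(n)=0$ if there is no such $l$. Take a countable dictionary of scans, numbered $s=1,2,\dots$ independently of $\gamma$. Define
$$T_{s,m}=\inf\{1\le j\le\gamma:\ S_s(N_0+j)>m\}.$$
Let $\varphi_{P,s}(m)$ be the probability under $P$ that $S_s$ exceeds $m$ at one of $\gamma$ consecutive times. This is the false alarm probability of $T_{s,m}$. An oracle that knows $P$ can choose $m$ as small as this probability allows.

Let $\mu$ be the law of $e^V$, where $V$ is an equal mixture of standard Cauchy variables centered at $\log\log\gamma$ and at $\log\gamma$. Compute $\hat\theta_s$ from the maxima of $S_s$ over the periods (3.3), at level $\alpha2^{-s}$. Our rule is
$$T^\star=\inf\{1\le j\le\gamma:\ S_s(N_0+j)>\hat\theta_s\text{ for some }s\}.$$
Only finitely many scans are active, since $\hat\theta_s=\infty$ when $\alpha2^{-s}q\le8$. If $N_0<\gamma$, set $T^\star=\infty$.

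**Theorem 3.2.** *The rule $T^\star$ is valid. Suppose that $N_0\ge\gamma$, that the history has a stationary law $P$, and that the later observations are arbitrary. Then, for all $s$, $1\le m\le\gamma$ and $0<\varepsilon\le1$,*
$$\mathsf P\big(T^\star>T_{s,(1+\varepsilon)m}\big)\le\frac{18\cdot2^s}{\alpha}\left\{\varphi_{P,s}(m)+\frac{5+\log(1/\varepsilon)+2\log(2+\kappa(m))}{q}\right\},\tag{3.4}$$
*where $\kappa(m)=\min\{|\log(m/\log\gamma)|,\ \log(\gamma/m)\}\le\log\gamma$.*

The dictionary may contain the $k$-NN scans, in which $A_l$ is the event that $\mathrm{Zmax}$, computed with window length $l$, is at least $c\sqrt l$. It may do so for all $k$, all rational $c$ and countably many distances. We assume from now on that it contains the following scans.

**Nearest-landmark scans.** Fix a totally bounded metric that induces the topology of $\mathcal X$, and a dense sequence $z_1,z_2,\dots$. Let $\mathcal F$ consist of the rational-valued functions $f(y_1,\dots,y_r)$ that depend only on which of $z_1,\dots,z_J$ is nearest to each $y_i$, for some $r$ and $J$. Ties go to the smallest index. The class $\mathcal F$ is countable, and every Lipschitz function on $\mathcal X^r$ is a uniform limit of its members. For $f\in\mathcal F$ and rational $c$, include
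$$A_l=\Big\{\sum_{i=r}^lf(y_{i-r+1},\dots,y_i)\ge cl\Big\}.\tag{3.5}$$
For $\mathcal X=\{0,1\}$, the choice $f(y)=y$, $c=1$ is the *run scan*, which stops after a long run of ones.

**Linear scans.** When $\mathcal X=\mathbb R$, also include $A_l=\{\sum_{i=1}^la(i/l)y_i\ge cl\}$, for rational $c$ and step functions $a$ with rational values and breakpoints.

## 4 Length of the history

We first ask when every change can be detected.

**Theorem 4.1.**

*(a) If $N_0/\gamma\to\infty$, then $T^\star$ satisfies $\bar{\mathsf P}(D>\delta\gamma)\to0$ for all $\delta>0$ and all ergodic $P\ne Q$.*

*(b) Suppose that $\liminf N_0/\gamma<\infty$ and that $\mathcal X$ has at least two points. For every family of valid rules there are ergodic $P\ne Q$ and $\delta>0$ with $\limsup\bar{\mathsf P}(D>\delta\gamma)>0$. The two segments can be taken independent.*

Part (b) is a sequential counterpart of the impossibility theorem of Ryabko (2010). Part (a) shows that the obstruction disappears once the monitored data are a vanishing fraction of the sample.

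We next ask when a rule can be as fast as an oracle-tuned scan.

**Theorem 4.2.**

*(a) Suppose $N_0/(\gamma\log\log\gamma)\to\infty$. Fix a stationary $P$, a scan $s$ and $\varepsilon\in(0,1]$. Along any sequence of pairs $(\gamma,m)$ with $\gamma\to\infty$, $1\le m\le\gamma$ and $\varphi_{P,s}(m)\to0$,*
$$\mathsf P\big(T^\star>T_{s,(1+\varepsilon)m}\big)\to0,$$
*whatever happens after time $N_0$.*

*(b) Suppose $\liminf N_0/(\gamma\log\log\gamma)<\infty$. Let $\mathcal X=\{0,1\}$, let $Q$ be the law of the constant sequence $1,1,\dots$, and let $s$ be the run scan. For every family of valid rules there are an ergodic $P$ and a sequence of integer triples $(\gamma,m,c)$, with $\gamma,c\to\infty$ and $1\le m\le\sqrt\gamma$, along which*
$$\varphi_{P,s}(m)\to0\qquad\text{and}\qquad\liminf\bar{\mathsf P}(D>cm)>0.$$

In (b), the rule $T_{s,m}$ has delay at most $m+1$. So below the threshold, no valid family stays within a constant factor of even this simple oracle for all ergodic processes.

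The factor $\log\log\gamma$ has the following origin. The longest run of the unchanged process can have about $\log\gamma$ orders of magnitude, so identifying it takes about $\log\log\gamma$ bits. A stationary process can release these bits at a bounded rate per period. Until they are released, a new record cannot be told from a change.

## 5 Power analysis

We now compare $T^\star$ with all rules, including those that know $P$ and $Q$ and control false alarms only at $P$. We say that $T^\star$ *attains the optimal delay* $t_\gamma$ if, for every $\varepsilon\in(0,1)$:

1. $T^\star$ satisfies $\bar{\mathsf P}(D>(1+\varepsilon)t_\gamma)\to0$.
2. Every family of rules with $\mathsf P_\infty(T\le\gamma)\le\alpha$ at the given $P$ satisfies $\liminf\bar{\mathsf P}(D>(1-\varepsilon)t_\gamma)\ge1-\alpha$.

### 5.1 Short memory

Write $P_l$ and $Q_l$ for the laws of $l$ consecutive observations. The following is a two-sided form of the condition in Lai (1998).

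**Condition 1.** For all $\tau,t\ge1$, the law of $Y_1,\dots,Y_{\tau+t-1}$ under $\mathsf P_\tau$ is absolutely continuous with respect to its law under $\mathsf P_\infty$. There is $I\in(0,\infty)$ such that the log-likelihood ratio $\Lambda_{\tau,t}$ satisfies, for all $\varepsilon>0$,
$$\sup_{\tau\ge1}\mathsf P_\tau(|\Lambda_{\tau,t}/t-I|>\varepsilon)\to0\qquad(t\to\infty).$$

For independent observations with a finite positive Kullback–Leibler divergence $I$, this is the law of large numbers.

**Theorem 5.1.** *Assume Condition 1, that $Q$ is ergodic, and that $N_0/\gamma\to\infty$. Assume also one of the following:*

*(i) $P$ is Markov of finite order $h$, with a kernel $p(x,\cdot)$ that is weakly continuous at $Q_h$-almost every $x$.*

*(ii) There is $C$ with $P_{r+l}\le C\,P_r\otimes P_l$ for all $r,l$.*

*Then $T^\star$ attains the optimal delay $\log\gamma/I$.*

Case (i) includes stationary vector autoregressions and nonlinear autoregressions with a continuous regression function. Case (ii) includes all i.i.d. laws. It also includes all stationary finite-state hidden Markov models, with arbitrary emission laws. Indeed, conditioning on the hidden state at time $r+1$ gives (ii), with $1/C$ equal to the smallest positive stationary probability.

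### 5.2 Long memory

Let $X_n=(1-B)^{-d}\epsilon_n$, where $B$ is the backshift, $0<d<1/2$, and the $\epsilon_n$ are i.i.d. standard normal. Consider
$$Y_n=\mu_0+\sigma X_n+\Delta\,\mathbf I(n\ge\tau),\qquad\sigma>0,\ \Delta\ne0.$$

**Theorem 5.2.** *If $N_0/(\gamma\log\log\log\gamma)\to\infty$, then $T^\star$ attains the optimal delay*
$$t_\gamma=\left\{\frac{2(1-2d)\,\Gamma(1-d)^2\,\sigma^2}{\Delta^2}\log\gamma\right\}^{1/(1-2d)}.$$

The rule knows none of $d,\mu_0,\sigma,\Delta$, and it does not assume that the data are Gaussian.

### 5.3 Heavy-tailed episodes

Let $P$ be the stationary binary process made of independent alternating runs. The runs of zeros are geometric. The length $\zeta$ of a run of ones satisfies $\mathsf P(\zeta\ge l)\sim C_0l^{-\nu}$, with $C_0>0$ and $\nu>1$. After the change, all observations equal one.

**Theorem 5.3.** *If $N_0/(\gamma\log\log\gamma)\to\infty$, then $T^\star$ satisfies*
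$$\lim_{c\to\infty}\limsup_\gamma\bar{\mathsf P}(D>c\gamma^{1/\nu})=0.$$
*Every family with $\mathsf P_\infty(T\le\gamma)\le\alpha$ at this $P$ satisfies*
$$\lim_{c\to0}\liminf_\gamma\bar{\mathsf P}(D>c\gamma^{1/\nu})\ge1-\alpha.$$

## 6 Discussion

### 6.1 Unlimited monitoring and gradual change

Recalibrating every $\gamma$ observations gives $\mathsf P_\infty(T\le j\gamma)\le j\alpha$ for all $j$. The average run length is then at least $\gamma(1-\alpha)^2/(2\alpha)$ for every stationary process. Since (3.4) assumes nothing about the monitored data, it also applies to gradual and transient changes.

### 6.2 Limitations

The history must be longer than the monitoring period. Theorem 4.1 shows that this cannot be avoided if every ergodic change is to be detected. With a short history, as in the examples of Chen (2019), one must restrict either the dependence or the changes of interest.

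The bound (3.4) is useful for scans whose false alarm probability is small compared with $\alpha2^{-s}$, so the order of the dictionary matters in finite samples. We have not optimized the constants or studied the rule numerically. Optimality among all rules is proved only for the models of Section 5, and only in probability.

## 7 Conclusion

Stationarity is enough to control false alarms while detecting every ergodic change, provided that the history is much longer than the monitoring period. Adapting to the unknown dependence costs a further factor $\log\log\gamma$ in history, and both requirements are sharp. With this history, one rule reaches the optimal delay in short-memory and long-memory models, and the optimal order in a heavy-tailed one.

## Appendix A: Proofs for theorems

### A.1 Proof of Theorem 3.1

We first work with an arbitrary real sequence. By the definition of $\theta_t$, we have $w_t((-\infty,\theta_t))\le\beta W_t$. If $M_t>\theta_t$, we also have $w_t((-\infty,M_t))\ge\beta W_t$. For $a,b\in\{0,1\}$, $(1+\eta)^a2^{-b}\le1+\eta a-b/2$. Hence (3.1) gives
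$$W_{t+1}\le W_t\left\{1+\eta\beta-\tfrac\beta2\mathbf I(M_t>\theta_t)\right\}.$$

Let $E=\#\{t\le q:M_t>\theta_t\}$. Since $W_1=2$ and $q\eta\beta=1$,
$$1\le W_{q+1}\le2e\cdot e^{-\beta E/2}.$$
It follows that
$$E\le\frac{\alpha q}{4}\log(2e)\le\frac{\alpha q}2.\tag{A.1}$$

Next, apply (3.1) to the points of $[x,y]$:
$$2e\ge w_{q+1}([x,y])\ge\mu([x,y])\,(1+\eta)^{\#\{t\le q:\,\theta_t>y\}}\,2^{-\#\{t\le q:\,M_t>x\}}.$$
As $\log(1+\eta)\ge\alpha/9$, we obtain
$$\#\{t\le q:\theta_t>y\}\le\frac9\alpha\left\{\#\{t\le q:M_t>x\}+\log\frac{2e}{\mu([x,y])}\right\}.\tag{A.2}$$

Now let $(M_i)$ be stationary, and put $\theta_t'=g_t(M_{q-t+2},\dots,M_q)$. The pair $(\theta_t',M_{q+1})$ has the law of $(\theta_t,M_t)$. If $M_{q+1}>\hat\theta$, then $M_{q+1}>\theta_t'$ for at least half of the indices $t$. Markov's inequality and (A.1) give
$$\mathsf P(M_{q+1}>\hat\theta)\le\frac2q\sum_{t=1}^q\mathsf P(M_t>\theta_t)\le\alpha.$$
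Likewise, $\hat\theta>y$ implies $\theta'_t>y$ for at least half of the indices. The expectation of (A.2) then gives (3.2). ∎

### A.2 Proofs of Theorems 3.2, 4.1(a) and 4.2(a)

Under $P$, the maxima of $S_s$ over the periods (3.3) form a stationary sequence. Validity follows from Theorem 3.1 and $\sum_s\alpha2^{-s}\le\alpha$.

On $\{\hat\theta_s\le(1+\varepsilon)m\}$ we have $T^\star\le T_{s,(1+\varepsilon)m}$, and this event depends only on the history. On $[\log m,\log m+\log(1+\varepsilon)]$ the density of $V$ is at least $\{2\pi(2+\kappa(m))^2\}^{-1}$. Therefore
$$\mu([m,(1+\varepsilon)m])\ge\frac{\varepsilon}{4\pi(2+\kappa(m))^2}.$$
Since $\log(8\pi e)<5$, (3.2) gives (3.4). Theorem 4.2(a) follows because $\kappa(m)\le\log\gamma$.

For Theorem 4.1(a), we may assume $\delta<1/2$. As $P\ne Q$, there are $f\in\mathcal F$ and a rational $c$ with $\int f\,dP<c<\int f\,dQ$. Take the scan (3.5) and $m=\delta\gamma/3$.

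By the ergodic theorem, the centered partial sums of $f$ over $2\gamma$ consecutive times have maximum absolute value $o(\gamma)$ in $P$-probability. Hence $\varphi_{P,s}(m)\to0$. Since $\kappa(m)$ is bounded, (3.4) gives $T^\star\le T_{s,2m}$ with probability tending to one.

Let $l=\lfloor2m\rfloor+1$. By the ergodic theorem for $Q$, the first $l$ post-change observations lie in $A_l$ with probability tending to one. On these two events, $D\le l\le\delta\gamma$ for large $\gamma$. Neither probability bound depends on $\tau$. ∎

### A.3 Proof of Theorem 4.1(b)

We may restrict to binary data. Let $\mathcal M$ be the compact convex set of stationary laws on $\{0,1\}^{\mathbb Z}$, with the weak topology. The ergodic laws form a dense $G_\delta$ in $\mathcal M$, and the laws of periodic sequences with uniform phase are dense (Parthasarathy, 1961). The space $\mathcal M$ has no isolated points.

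Restrict $\gamma$ to a sequence on which $N_0\le C\gamma$. Suppose that a valid family detects every ergodic change, with independent segments, with delay $o(\gamma)$. Choose $\lambda$ with $e^{-\lambda/2}\le(1-\alpha)/4$. Then choose $\delta<1/2$, an integer $R\ge2$ and $\eta>0$ so that
$$\frac\lambda2\left\{\lambda\delta+\frac{1+\lambda(C+1)}R+R\eta\right\}\le\frac{1-\alpha}2.\tag{A.3}$$

*Step 1: uniformity on open sets.* Write $e_\gamma(P,Q)=\bar{\mathsf P}(D>\delta\gamma)$. This is continuous in $P\in\mathcal M$. For ergodic $Q$, the closed sets
$$\{P:\ e_\gamma(P,Q)\le\eta\text{ for all }\gamma\ge j\},\qquad j\ge1,$$
cover all ergodic $P\ne Q$. By Baire's theorem, every nonempty open set has a nonempty convex open subset contained in one of them.

Starting with $U_0=\mathcal M$, choose successively an ergodic $Q_s\in U_{s-1}$ and such a subset $U_s\subset U_{s-1}$ for $Q_s$, for $s=1,\dots,R$. For all large $\gamma$,
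$$e_\gamma(P,Q_s)\le\eta\qquad\text{for all }P\in U_s,\ s\le R.$$
Also $Q_{s+1},\dots,Q_R\in U_s$.

*Step 2: switching processes.* For $0\le s<R$, define $P^{(s)}$ as follows. A hidden state is uniform on $\{s+1,\dots,R\}$. At each time, independently with probability $\lambda/\gamma$, it jumps from $u$ to $u-1$, or from $s+1$ to $R$. During each visit to $u$ we observe a fresh sample from $Q_u$.

The law $P^{(s)}$ is stationary, and it converges to the average of $Q_{s+1},\dots,Q_R$ as $\gamma\to\infty$. So $P^{(s)}\in U_s$ for large $\gamma$.

*Step 3: too many false alarms.* Work under $P^{(0)}$, and fix $\tau$ with $1\le\tau^*\le\gamma/2$. Let $u$ be the state at time $\tau-1$, and let $N$ be the number of jumps at times $2,\dots,\tau-1$. Put $G=\{2\le u\le R-N\}$. As $u$ is uniform and independent of $N$,
$$\mathsf P(G^c)\le\{1+\lambda(C+1)\}/R.$$

On $G\cap\{u=s+1\}$, the data before $\tau$ are generated in the same way under $P^{(0)}$ and $P^{(s)}$, and this event is at least as likely under $P^{(s)}$. Therefore, with probability at most $\eta$, this event occurs and the rule fails to stop within $\delta\gamma$ steps when these data are followed by a fresh sample from $Q_s$.

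A jump at $\tau$ is independent of the past. It produces exactly such a sample, unless another jump follows within $\delta\gamma$ steps. Summing over $s$,
$$\mathsf P_\infty(\text{jump at }\tau,\ T>\gamma)\le\frac\lambda\gamma\{\lambda\delta+\mathsf P(G^c)+R\eta\}.$$
The probability of no jump at any of these $\tau$ tends to $e^{-\lambda/2}$. By (A.3), $\mathsf P_\infty(T>\gamma)\le3(1-\alpha)/4+o(1)$. This contradicts validity at $P^{(0)}$. ∎

### A.4 Proof of Theorem 4.2(b)

Restrict $\gamma$ to a sequence on which $N_0\le C\gamma\log\log\gamma$, with $C\ge1$. Choose $\lambda$ as in A.3. Let $H$ be the binary entropy in nats. Choose, in this order, $C_1$ large, $\rho\in(0,1/4)$ small and $\delta>0$ small, so that
$$C_1H(2\rho)<\frac12,\qquad\frac\lambda2\left\{\frac{2\lambda C}{C_1}+\rho+\frac\delta\rho\right\}\le\frac{1-\alpha}2.\tag{A.4}$$

*Step 1: uniformity on an open set.* For an integer $c\ge1$, let $E_c$ be the set of $P\in\mathcal M$ such that, for all $\gamma\ge c$ and all integers $1\le m\le\sqrt\gamma$,
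$$\varphi_{P,s}(m)<1/c\quad\Longrightarrow\quad\bar{\mathsf P}(D>cm)\le\delta.$$
Both probabilities are continuous in $P$, so $E_c$ is closed. An ergodic $P$ that lies in no $E_c$ proves the theorem.

Suppose that there is no such $P$. By Baire's theorem, some $E_c$ contains a nonempty open set $U$. This set contains the law of a periodic sequence $(Y_n^0)$ with uniform phase that is not identically one. Let $p$ be its period.

*Step 2: coding the longest run.* Let $R=\lceil C_1\log\log\gamma\rceil$. Let $\Xi$ be the set of strings in $\{0,1\}^R$ with at most $2\rho R$ zeros. For large $\gamma$,
$$K=|\Xi|\le e^{RH(2\rho)}\le\sqrt{\log\gamma}.$$
Put $\ell_x=2p(2c)^x$ for $1\le x\le K+1$, and $\ell^*=\ell_{K+1}$. Then $\ell^*=\gamma^{o(1)}$.

For $\xi\in\Xi$, let $x(\xi)\in\{1,\dots,K\}$ be its lexicographic rank in $\Xi$. For any $\xi\in\{0,1\}^R$ and $r\le R$, let $a_r$ be one plus the number of members of $\Xi$ that strictly precede $(\xi_1,\dots,\xi_{r-1},1,0,\dots,0)$. Then $a_r$ depends only on $\xi_1,\dots,\xi_{r-1}$. For $\xi\in\Xi$,
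$$\xi_r=1\ \Rightarrow\ a_r\le x(\xi),\qquad\xi_r=0\ \Rightarrow\ a_r\ge x(\xi)+1.\tag{A.5}$$

Define a stationary law $P^\xi$ as follows. Mark each integer independently with probability $\lambda/\gamma$. Label the marks cyclically $1,\dots,R$, with a uniform phase. A mark with label $r$ starts an episode of length $\ell_{a_r}$ if $\xi_r=1$, and does nothing if $\xi_r=0$. Set $Y_n=1$ during episodes and $Y_n=Y_n^0$ otherwise. The marks, the phase and $(Y^0_n)$ are independent.

A given time lies in an episode with probability at most $\lambda\ell^*/\gamma\to0$. Hence $P^\xi\in U$ for all $\xi$ when $\gamma$ is large.

Let $\xi\in\Xi$ and $m=2\ell_{x(\xi)}$. By (A.5), a stretch of ones that meets at most one episode has length at most $\ell_{x(\xi)}+2p\le m$. So a stretch of $m+1$ ones requires two marks within distance $4\ell^*$ of each other. It follows that $\varphi_{P^\xi,s}(m)=O(\ell^*/\gamma)$, uniformly in $\xi\in\Xi$. Since $P^\xi\in E_c$ and $cm=\ell_{x(\xi)+1}$, for large $\gamma$ we have
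$$\bar{\mathsf P}\big(D>\ell_{x(\xi)+1}\big)\le\delta\quad\text{with pre-change law }P^\xi,\ \xi\in\Xi.\tag{A.6}$$

*Step 3: too many false alarms.* Draw the bits $\xi_r$ independently, with $\mathsf P(\xi_r=0)=\rho$. Then $\mathsf P(\xi\notin\Xi)\to0$, and the resulting mixture of the laws $P^\xi$ is stationary.

Fix $\tau$ with $1\le\tau^*\le\gamma/2$, and let $r$ be the label that a mark at $\tau$ would receive. Let $N$ be the number of marks in $[1-\ell^*,\tau-1]$, and put $G=\{N<r\}$. As $r$ is uniform and independent of the marks,
$$\mathsf P(G^c)\le\mathsf E N/R\le2\lambda C/C_1.$$

Let $F$ be the event that the rule does not stop on the sequence $Y_1,\dots,Y_{\tau-1}$ followed by $\ell_{a_r}$ ones. Condition on all randomness other than $\xi$. On $G$, the marks that affect these observations have labels below $r$, so $F$ depends only on $\xi_1,\dots,\xi_{r-1}$. Consequently
$$\mathsf P(F\cap G)=\rho^{-1}\mathsf P(F\cap G\cap\{\xi_r=0\})\le\rho^{-1}\{\delta+\mathsf P(\xi\notin\Xi)\},$$
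where the inequality follows from (A.5) and (A.6).

A mark at $\tau$ is independent of $F$, $r$ and $\xi$. If there is such a mark and $\xi_r=1$, the next $\ell_{a_r}$ observations are ones. The rule then stops unless $F$ occurs. Thus, uniformly in $\tau$,
$$\mathsf P_\infty(\text{mark at }\tau,\ T>\gamma)\le\frac\lambda\gamma\left\{\rho+\frac{2\lambda C}{C_1}+\frac\delta\rho+o(1)\right\}.$$
Sum over $\tau$ and add the probability that none of these times is marked. By (A.4), $\mathsf P_\infty(T>\gamma)\le3(1-\alpha)/4+o(1)$, which contradicts validity. ∎

### A.5 Proof of Theorem 5.1

*Lower bound.* This is the change of measure argument of Lai (1998). Let $t\le\gamma/4$ be a positive integer. The events $\{\tau^*\le T<\tau^*+t\}$, for $\tau^*=1,1+t,\dots$ up to $\gamma/2$, are disjoint. One of them therefore has $\mathsf P_\infty$-probability at most $4t/\gamma$. For that $\tau$ and every $x$,
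$$\mathsf P_\tau(D\le t)\le\alpha+\mathsf P_\tau(\Lambda_{\tau,t}>x)+4te^x/\gamma.\tag{A.7}$$
Take $t=\lfloor(1-\varepsilon)\log\gamma/I\rfloor$ and $x=(1-\varepsilon/2)\log\gamma$. The last two terms vanish by Condition 1.

*Upper bound.* For bounded $f$ on $\mathcal X^r$, write $f(i)=f(Y_{i-r+1},\dots,Y_i)$. Put
$$\Psi(f)=\limsup_{l}\frac1l\log\mathsf E_P\exp\sum_{i=1}^lf(i),\qquad I^*=\sup_{f\text{ Lipschitz}}\Big\{\int f\,dQ-\Psi(f)\Big\},$$
where the supremum is also over $r$. We show below that $I^*\ge I$.

Granting this, let $0<I'<I$. By uniform approximation, there are $f\in\mathcal F$ and a rational $c<\int f\,dQ$ with $c-\Psi(f)>I'$. For the scan (3.5), Markov's inequality gives $P_l(A_l)\le e^{-I'l}$ for large $l$. With $m=(1+\varepsilon)\log\gamma/I'$,
$$\varphi_{P,s}(m)\le\gamma\sum_{l>m}e^{-I'l}\to0.$$
As $\kappa(m)$ is bounded, (3.4) and the ergodic theorem give $D\le(1+\varepsilon)m+1$ with probability tending to one, uniformly in $\tau$. Let $\varepsilon\downarrow0$ and $I'\uparrow I$.

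To prove $I^*\ge I$, we use two standard facts.

- The divergence $\mathrm{KL}(Q'\|P')$ is the supremum of $\int g\,dQ'-\log\int e^gdP'$ over bounded Lipschitz $g$. See Dupuis and Ellis (1997, Section 1.4) for bounded continuous $g$, and approximate pointwise.
- The negative part of $\log(dQ'/dP')$ has $Q'$-mean at most one. So if a sequence of such log-likelihood ratios, divided by $l$, tends to $I$ in probability, Fatou's lemma gives $\liminf\mathrm{KL}/l\ge I$.

*Case (ii).* Let $g$ be Lipschitz on $\mathcal X^r$ with $\int e^gdP_r=1$, and put $f=g/r$. Split $\sum_{i\le l}g(i)$ according to $i\bmod r$. Each of the $r$ sums runs over consecutive disjoint blocks, so its exponential has mean at most $C^{l/r+1}$. Convexity gives $\Psi(f)\le(\log C)/r$. Hence
$$I^*\ge\{\mathrm{KL}(Q_r\|P_r)-\log C\}/r.$$
Let $r\to\infty$ and use Condition 1 with $\tau=1$.

*Case (i).* For $r>h$ and Lipschitz $g$ on $\mathcal X^r$, put
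$$f(y_1,\dots,y_r)=g(y_1,\dots,y_r)-\log\int e^{g(y_1,\dots,y_{r-1},y)}\,p((y_{r-h},\dots,y_{r-1}),dy).$$
Under $P$, the conditional mean of $e^{f(i)}$ given the past is one, so $\Psi(f)=0$. Jensen's inequality gives
$$\int f\,dQ\ge\int g\,dQ_r-\log\int e^g\,d(Q_{r-1}\otimes p).$$
The function $f$ is bounded and continuous $Q_r$-almost everywhere. Its Lipschitz minorants $\inf_z\{f(z)+j\,\mathrm{dist}(\cdot,z)\}$ have $\Psi\le0$, and their $Q$-integrals converge to $\int f\,dQ$ as $j\to\infty$. Therefore $I^*\ge K_r:=\mathrm{KL}(Q_r\|Q_{r-1}\otimes p)$.

By the chain rule, $\sum_{r=h+1}^lK_r$ is the divergence of $Q_l$ from $Q_h\otimes p\otimes\cdots\otimes p$. The corresponding log-likelihood ratio is $\Lambda_{1,l}-\Lambda_{1,h}$. The second fact now gives $\sup_rK_r\ge I$. ∎

### A.6 Proof of Theorem 5.2

Write $(1-z)^d=\sum_{l\ge0}\pi_lz^l$ and $s_i=\pi_0+\dots+\pi_i$. We have $\epsilon_n=\sum_l\pi_lX_{n-l}$, $\sum_l\pi_l=0$, and
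$$\pi_l\sim\frac{l^{-1-d}}{\Gamma(-d)},\qquad s_i\sim\frac{i^{-d}}{\Gamma(1-d)},\qquad\mathsf{Cov}(X_0,X_l)\sim c_d\,l^{2d-1};$$
see Hosking (1981). Put $h(x)=x^{-d}/\Gamma(1-d)$ and $J=\int_0^1h^2$. Then $\Delta^2Jt_\gamma^{1-2d}/(2\sigma^2)=\log\gamma$.

*Lower bound.* The change adds $\Delta s_i/\sigma$ to $\epsilon_{\tau+i}$, for $i\ge0$, and leaves the earlier innovations unchanged. Under $\mathsf P_\tau$, the log-likelihood ratio of the innovations up to time $\tau+t-1$ is therefore normal with mean $v_t/2$ and variance $v_t$, where
$$v_t=\frac{\Delta^2}{\sigma^2}\sum_{i<t}s_i^2\sim\frac{\Delta^2}{\sigma^2}Jt^{1-2d}.$$
The data are functions of the innovations, so (A.7) holds with this ratio. Take $t=\lfloor(1-\varepsilon)t_\gamma\rfloor$ and $x=\chi\log\gamma$, with $(1-\varepsilon)^{1-2d}<\chi<1$.

*A nearly optimal step function.* For a step function $a$ of bounded support, the covariance asymptotics show that
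$$v(a)=\lim_{t\to\infty}t^{-1-2d}\,\mathsf{Var}\sum_ua(u/t)X_u$$
exists. We claim that, for every $\eta>0$, some rational step function $a$ supported in $(-\infty,1]$ satisfies
$$v(a)\le1+\eta,\qquad\int_0^1a>\sqrt J-\eta.\tag{A.8}$$

Take a smooth $g$ with compact support in $(0,1)$, with $\int g^2=1$ and $\int gh$ close to $\sqrt J$. For integer $t$, put $b_u=\sum_{l\ge0}\pi_lg((u+l)/t)$. Then $\sum_ub_uX_u=\sum_ig(i/t)\epsilon_i$, which has variance $(1+o(1))t$. Also
$$\sum_{u=0}^{t-1}b_u=\sum_ig(i/t)s_i\sim t^{1-d}\int gh.$$

Since $\sum\pi_l=0$, we can write $b_u=\sum_{l\ge1}\pi_l\{g((u+l)/t)-g(u/t)\}$. This gives $|b_u|\le Ct^{-d}$. For $u\le-t$, at most $t$ terms are nonzero and all have $l\ge|u|$. Together,
$$|b_u|\le Ct^{-d}(1+|u|/t)^{-1-d}.$$
By dominated convergence, $t^db_{\lfloor xt\rfloor}$ converges pointwise, in $L^1$ and in $L^2$ to
$$b(x)=\frac1{\Gamma(-d)}\int_0^\infty\{g(x+y)-g(x)\}\,y^{-1-d}\,dy.$$
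This function vanishes for $x\ge1$, and $\int_0^1b=\int gh$.

Choose a rational step function $a$, supported in $(-\infty,1]$, within $\eta'$ of $b$ in both norms. Put $e_u=t^{-d}a(u/t)-b_u$. Separating the lags below and above $t$ gives, for large $t$,
$$\mathsf{Var}\sum_ue_uX_u\le C't^{2d}\sum_ue_u^2+C't^{2d-1}\Big(\sum_u|e_u|\Big)^2\le C''\eta'^2t,$$
where $C''$ depends only on $d$. Thus $\sqrt{v(a)}\le1+\sqrt{C''}\eta'$ and $\int_0^1a\ge\int gh-\eta'$. This proves (A.8).

*Upper bound.* Assume $\Delta>0$; otherwise replace $a$ by $-a$. Let $a$ be supported in $(-M,1]$, with $M$ a positive integer. For a window of length $l$, put $t=l/(M+1)$ and consider the linear scan
$$A_l=\Big\{\sum_{i=1}^la(i/t-M)\,y_i\ge cl\Big\}.$$
Choose the rational $c$ so that $(M+1)c=\mu_0\int a+\Delta b_0$, with $\sqrt J-\eta<b_0<\int_0^1a$.

Under $P$, the sum is normal with mean $\mu_0t\int a+O(1)$ and variance at most $(1+2\eta)\sigma^2t^{1+2d}$ for large $l$. Hence, for $\eta<\sqrt J$ and large $l$,
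$$P_l(A_l)\le\exp\left\{-\frac{\Delta^2(\sqrt J-\eta)^2t^{1-2d}}{2\sigma^2(1+2\eta)}\right\}.$$
Let $m=(M+1)(1+\varepsilon)t_\gamma$, with $\eta$ small in terms of $\varepsilon$ and $d$. Then $\varphi_{P,s}(m)\le\gamma\sum_{l>m}P_l(A_l)\to0$. Also $\log(2+\kappa(m))=O(\log\log\log\gamma)$, so the right side of (3.4) tends to zero.

Finally take $l=\lfloor(1+\varepsilon)m\rfloor+1$ and the window ending at $\tau+\lceil t\rceil-1$. The change raises the mean of the sum by $\Delta t\int_0^1a+O(1)$, and the standard deviation is $o(t)$. So this window lies in $A_l$ with probability tending to one. Therefore $D\le(1+\varepsilon)^2t_\gamma+2$ with probability tending to one, uniformly in $\tau$. ∎

### A.7 Proof of Theorem 5.3

*Upper bound.* Use the run scan. A run longer than $m$ that meets the monitoring period either covers its first time point or starts inside it. Hence
$$\varphi_{P,s}(m)\le C(m^{1-\nu}+\gamma m^{-\nu}).$$
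With $m=c\gamma^{1/\nu}$ and $\varepsilon=1$, (3.4) gives $\limsup\bar{\mathsf P}(D>2m+1)\le C'c^{-\nu}$.

*Lower bound.* Fix an integer $A$, and let $t=\lfloor c\gamma^{1/\nu}\rfloor\ge A$. Let $G_\tau$ be the event that at least one of $Y_{\tau-A},\dots,Y_{\tau-1}$ is zero. On $G_\tau$, the conditional $P$-probability that the next $t$ observations are all ones is at least a constant times $\mathsf P(\zeta\ge2t)$, and so at least $t^{-\nu}/C$.

Consider the events
$$G_\tau\cap\{Y_\tau=\dots=Y_{\tau+t-1}=1\}\cap\{\tau^*\le T<\tau^*+t\}.$$
If one of them occurs, then $\tau$ is among the first $A$ positions of the run that contains the alarm. So at most $A$ of them occur together, and
$$\sum_\tau\mathsf P_\tau(G_\tau,\ 1\le D\le t)\le CAt^\nu.$$
For some $\tau$ with $1\le\tau^*\le\gamma/2$, it follows that
$$\mathsf P_\tau(D\le t)\le\alpha+\mathsf P(G_\tau^c)+3CAc^\nu.$$
Let $\gamma\to\infty$, then $c\to0$, and then $A\to\infty$. ∎
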